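# Hidden Markov Anomaly Detection Generalizes Along the Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a generalization bound for hidden Markov anomaly detection in which every position of a training sequence counts as an observation. For $n$ sequences of length $T$ and a detector with $m$ states, the bound of Görnitz, Braun and Kloft has order $Tm^T/\sqrt n$. Later work on structured prediction reduces this to $T/\sqrt n$, up to logarithms. We obtain $\sqrt{T/n}$, up to logarithms and a polynomial in $m$, when the data come from a mixing hidden Markov source and the prior has bounded transition weights. The bound is independent of the feature dimension and needs no stability of the Viterbi path. Minimax lower bounds match its dependence on $n$, $T$ and the mixing time. They also show that its fourth-root dependence on the number of source states is necessary.

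## 1. Introduction

Anomaly detectors for genomes or sensor recordings are often trained on a few long sequences. Hidden Markov anomaly detection (HMAD), due to Görnitz et al. (2015), scores such a sequence by the value of its best latent state path. Its generalization bound is linear in the number of paths, and its authors ask what can be said for particular joint feature maps.

Work on structured prediction has since removed the exponential dependence on the sequence length $T$. Factor graph complexities (Cortes et al., 2016) give bounds polynomial in the number $m$ of states. Covering arguments (Lei et al., 2019; Mustafa et al., 2021) make this dependence logarithmic. Applied to HMAD, these methods yield $T/\sqrt n$ up to logarithms, which is the best dimension-free rate we know of. Since the score itself has order $T$, such bounds give no credit for longer sequences.

A second line of work does give this credit, assuming weak dependence within each example (London et al., 2013; 2016; Boll & Schnörr, 2023). The bounds of London et al. (2016) for max-margin networks grow with the number of weights, so they do not cover general kernels. Ciliberto et al. (2019) allow kernels and obtain a per-position rate of $(nT)^{-1/4}$, for a different estimator and a loss that splits into local parts.

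In this paper we prove a dimension-free per-position rate of $(nT)^{-1/2}$, up to logarithms, for the empirical risk minimizer analyzed by Görnitz et al. The difficulty is that a small change of the weights can reroute a long stretch of the optimal path. The difference of two nearby scores can then fluctuate much more than a sum of $T$ small independent terms. We construct a refined net of the weight space on which these fluctuations are small, at only a logarithmic extra cost in entropy.

Section 2 recalls the setting. Section 3 states the upper bound, and Section 4 the lower bounds. We conclude in Section 5. All proofs are in the supplementary material.

## 2. Latent Anomaly Detection

Let $\mathcal Z$ be a finite latent space, $\Psi:\mathcal X\times\mathcal Z\to\mathcal H$ a joint feature map into a separable Hilbert space, and $\delta:\mathcal Z\to\mathbb R$ a prior weight function. The score of $x$ is

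$$V_w(x):=\max_{z\in\mathcal Z}\big(\langle w,\Psi(x,z)\rangle+\delta(z)\big).$$

For an $L$-Lipschitz loss $l$ and independent copies $X_1,\dots,X_n$ of $X$, put

$$\mathcal L(w):=E\,l(1-V_w(X)),\qquad \hat{\mathcal L}(w):=\frac1n\sum_{i=1}^n l(1-V_w(X_i)).$$

Let $\hat w$ minimize $\hat{\mathcal L}$ subject to $\|w\|\le C$, and let $\mathcal L^*:=\inf_{\|w\|\le C}\mathcal L(w)$. Write $A:=\max|\delta|$ and $B:=\sup\|\Psi\|$. Theorem 3 of Görnitz et al. (2015) states that, for non-negative $l$ and with probability at least $1-\epsilon$,

$$\mathcal L(\hat w)-\mathcal L^*\le 8L\,\frac{1+A+BC|\mathcal Z|}{\sqrt n}+L(1+A+BC)\sqrt{\frac{2\log(2/\epsilon)}{n}}.\tag{1}$$

Below, $c$ denotes a positive universal constant whose value may change between occurrences.

## 3. Hidden Markov Anomaly Detection

### 3.1. Models and Sources

Let $\mathcal X=\mathcal O^T$ for a standard Borel space $\mathcal O$, and let $\mathcal Z=\mathcal Y^T$ with $|\mathcal Y|=m$.

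**Definition 1** (CHAIN FEATURE MAP AND CHAIN PRIOR). A *chain feature map* of radius $R$ has the form

$$\Psi(x,z)=\sum_{t=1}^T\psi(x^t,z^t)+\sum_{t=2}^T\chi(z^{t-1},z^t),$$

with $\psi$ measurable and $\|\psi\|,\|\chi\|\le R$. A *chain prior* has the form $\delta(z)=\delta_1(z^1)+\sum_{t\ge2}\delta_t(z^{t-1},z^t)$. Its *coupling* is

$$\omega:=\max_{t\ge2,\;y,y',y''}|\delta_t(y,y'')-\delta_t(y',y'')|,$$

with $\omega=0$ if $T=1$.

HMAD uses $\psi(o,y)=e_y\otimes\phi(o)$ for a kernel feature map $\phi$, and transition indicators for $\chi$. Priors that are constant, or that weight each position separately, have $\omega=0$. Taking $T=1$ and $R=B$ gives an arbitrary model of Section 2.

**Definition 2** (SOURCE PARAMETERS). Let $\tau\in\{1,\dots,T\}$ and $S\in[1,\infty]$. We call $X=(X^1,\dots,X^T)$ a *$(\tau,S)$-source* if the following hold almost surely.

1. For all $t,j\ge1$ with $t+j\le T$, the law of $X^{\ge t+j}$ given $X^{\le t}$ is within total variation distance $2^{-\lfloor j/\tau\rfloor}$ of its unconditional law.
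2. If $S<\infty$, there is a fixed probability measure $Q$ such that, for all $t$, the law of $X^t$ given the other positions $X^{-t}$ is at most $S\cdot Q$.

Every distribution is a $(T,\infty)$-source.

The main example is a hidden Markov model with $S$ states and arbitrary emission laws $Q_1,\dots,Q_S$. Suppose that any two rows of each $\tau$-step transition matrix are within total variation distance $1/2$. Then the first condition holds, because every $\tau$ steps halve the distance between two laws of the hidden state. The second holds with $Q=\frac1S\sum_sQ_s$, because the conditional law of $X^t$ is a mixture of the $Q_s$. The source need not be stationary, and its states need not correspond to those of the detector.

### 3.2. Theoretical Analysis

For a chain prior, define

$$J:=\min\Big\{2+\frac{\omega}{CR},\ \sqrt{\tau T}\Big\},\qquad \theta:=\min\big\{T,\ \tau+m^3\sqrt S\,J\big\}.$$

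For any other prior, put $\theta:=T$. Let $\lambda:=\log(e\,mnT)$.

**Theorem 1** (HIDDEN MARKOV GENERALIZATION BOUND). *Let $\Psi$ be a chain feature map of radius $R$, let $X$ be a $(\tau,S)$-source, and let $l$ be $L$-Lipschitz. For every $n\ge1$, with probability at least $1-\epsilon$,*

$$\mathcal L(\hat w)-\mathcal L^*\le2\sup_{\|w\|\le C}\big|\hat{\mathcal L}(w)-\mathcal L(w)\big|\le c\,LCR\left(\lambda^{7/2}\sqrt{\frac{\theta\,T}{n}}+\sqrt{\frac{\tau T\log(1/\epsilon)}{n}}\right).$$

*Proof.* See Supplementary Material A. □

**Remark 1** (Comparison). The HMAD feature map has $B\ge T-1$ and $|\mathcal Z|=m^T$. For fixed $L,C,R,m,\tau,S$, and ignoring logarithms, the rates are as follows.

| Bound | Excess risk |
|---|---|
| Görnitz et al. (2015) | $Tm^T/\sqrt n$ |
| Methods of Cortes et al. (2016) and Mustafa et al. (2021) | $T/\sqrt n$ |
| Theorem 1, any chain prior | $T^{3/4}/\sqrt n$ |
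| Theorem 1, bounded coupling | $\sqrt{T/n}$ |

In the last two rows, the excess risk per position tends to zero with $T$ even for $n=1$. The bound does not involve $A$, and its confidence term grows like $\sqrt{\tau T}$ instead of $T$.

**Remark 2** (Arbitrary data). Since $\theta\le T$, the theorem always gives the known distribution-free rate up to logarithms. The improvement over that rate is the factor $\sqrt{T/\theta}$. Theorem 2(a) below, with $\tau=T$, shows that such an improvement requires an assumption on the source.

## 4. Optimality

The next result shows that both source parameters enter Theorem 1 with the right exponent. An *estimator* is any measurable map from the sample to the ball $\|w\|\le C$.

**Theorem 2** (MINIMAX LOWER BOUNDS). *Let $l(t)=\max(0,t)$, $m=2$ and $C=R=1$. Let $n\ge1$, $S\ge4$ and $1\le r\le\tau\le T$ be integers.*

*(a) There are a chain feature map and a constant prior such that every estimator has expected excess risk at least $c\sqrt{\tau T/n}$ under some $(\tau,S)$-source.*

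*(b) If $402\,rS^{3/2}\le T$, there are a chain feature map and a chain prior with $\omega=2r$ such that every estimator has expected excess risk at least $c\sqrt{r\sqrt S\,T/n}$ under some $(\tau,S)$-source.*

The proof is in Supplementary Material B. In the range of (b), Theorems 1 and 2 show that the worst-case minimax excess risk over two-state chain models with $\omega\le2r$ is

$$\sqrt{\frac{(\tau+r\sqrt S)\,T}{n}}$$

up to logarithms. In particular, take $\tau=r=1$ and $S$ of order $T^{2/3}$. The lower bound is then $cT^{2/3}/\sqrt n$, although the positions are independent. Mixing alone therefore does not imply the rate $\sqrt{T/n}$.

## 5. Conclusion

For hidden Markov data, latent anomaly detection with any bounded kernel generalizes as if it had seen $nT/\theta$ independent observations, up to logarithms. The lower bounds establish the dependence on $n$, $T$, $\tau$ and $S$ over the class of chain models, in the stated range. We do not claim optimality of the logarithmic factor, the power of $m$, or the exponent $3/4$ for unbounded coupling.

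# Supplementary Material

## A. Proofs of Results in Section 3.2

### A.1. Notation

Divide $w$ by $C$, the features by $R$, and $\delta$ by $CR$. We may then assume $C=R=1$, and the loss equals the original constant $LCR$ times $\varphi(V_w)$ for a 1-Lipschitz function $\varphi$. Let $W$ be the unit ball of $\mathcal H$, and put

$$U(f):=\sum_{i=1}^n\big(f(X_i)-Ef(X)\big),\qquad K:=\sqrt{nT\theta},\qquad \mu:=m^3\sqrt S.$$

For $u\in\mathcal H$, let $h_u(o):=(\langle u,\psi(o,y)\rangle)_{y}$ and $g_u(y,y'):=\langle u,\chi(y,y')\rangle$. Define the seminorms

$$\Delta_u(o):=\|h_u(o)\|_\infty+\|g_u\|_\infty,\qquad \|u\|_*:=\Big(\frac1T\sum_{t=1}^TE\,\Delta_u(X^t)^2\Big)^{1/2}.$$

For every prior, $|V_w(x)-V_{w'}(x)|\le\sum_t\Delta_{w-w'}(x^t)$. For $w\in W$, changing one observation changes $V_w$ by at most 2.

For a chain prior and an interval $I=\{t_1,\dots,t_2\}$, let

$$M_{w,I}(y,y'):=\max_{z:\;z^{t_1-1}=y,\;z^{t_2}=y'}\ \sum_{t\in I}\Big(h_w(x^t)_{z^t}+g_w(z^{t-1},z^t)+\delta_t(z^{t-1},z^t)\Big).$$

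At $t=1$ the last two summands are replaced by $\delta_1(z^1)$, and $z^0$ is a dummy state. Put

$$V_{w,I}:=\max_{y,y'}M_{w,I}(y,y'),\qquad D_I(w,w'):=\|M_{w,I}-M_{w',I}\|_\infty.$$

For adjacent intervals, $M_{w,I\cup I'}(y,y'')=\max_{y'}\big(M_{w,I}(y,y')+M_{w,I'}(y',y'')\big)$. Hence

$$D_{I\cup I'}\le D_I+D_{I'},\qquad |V_{w,I}-V_{w',I}|\le D_I\le\sum_{t\in I}\Delta_{w-w'}(x^t).\tag{A.1}$$

Joining optimal paths on $I$ and $I'$ alters only the starting state of one transition. Thus, for $w\in W$,

$$0\le V_{w,I}+V_{w,I'}-V_{w,I\cup I'}\le2+\omega.\tag{A.2}$$

### A.2. The Generalization Bound

*Proof of Theorem 1.* Let $\Omega:=\sup_{w\in W}|U(\varphi\circ V_w)|$. The score $V_0$ is constant and $|V_w-V_0|\le2T$, so $q_w:=\lfloor EV_w\rfloor$ takes at most $4T+2$ values. Symmetrization with independent signs $\sigma_i$ gives $E\Omega\le2E\max_qZ_q$, where

$$Z_q:=\sup_{w:\,q_w=q}\Big|\sum_i\sigma_i\big(\varphi(V_w(X_i))-\varphi(q)\big)\Big|.$$

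Condition on the sample. We use two facts from Ledoux & Talagrand (1991, Chapter 4). Kahane's inequality $\|Z_q\|_p\le c\sqrt p\,E_\sigma Z_q$, with $p$ of order $\lambda$, yields

$$E_\sigma\max_qZ_q\le c\sqrt\lambda\,\max_qE_\sigma Z_q.$$

The contraction principle, applied to $t\mapsto\varphi(q+t)-\varphi(q)$, yields

$$E_\sigma Z_q\le2E_\sigma\sup_{w\in W}\Big|\sum_i\sigma_i\big(V_w(X_i)-q_w\big)\Big|.$$

Replacing $q_w$ by $EV_w$ adds at most $2\sqrt n$. Desymmetrization and Proposition 3 below now give

$$E\Omega\le c\sqrt\lambda\Big(\sqrt n+E\sup_{w\in W}|U(V_w)|\Big)\le c\lambda^{7/2}K.$$

Changing one of the $nT$ observations changes $\Omega$ by at most 2. By Lemma 4, $\Omega\le E\Omega+20\sqrt{n\tau T\log(1/\epsilon)}$ with probability at least $1-\epsilon$. Dividing by $n$ and undoing the scaling proves the second inequality of the theorem. The first holds because $\hat w$ minimizes $\hat{\mathcal L}$. □

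**Proposition 3.** $E\sup_{w\in W}|U(V_w)|\le c\lambda^3K$.

*Proof.* Let $\ell_0:=\lceil3\lambda\theta\rceil$. If $T<2\ell_0$, Lemma 2(b) with a single interval gives the bound $c\lambda^{3/2}T\sqrt n\le c\lambda^2K$. So assume $T\ge2\ell_0$. Then $\delta$ is a chain prior, $\theta=\tau+\mu J\le T$, and $S\le T^2$.

Bisect $\{1,\dots,T\}$ repeatedly. The partition $\mathcal P_j$ at level $j$ has $2^j$ intervals, of lengths $\lfloor T2^{-j}\rfloor$ or $\lceil T2^{-j}\rceil$. Stop at the last level $j_*$ with $T2^{-j_*}\ge\ell_0$. Its intervals have lengths in $[\ell_0,2\ell_0]$. Write $V_w^{(j)}:=\sum_{I\in\mathcal P_j}V_{w,I}$.

Put $j_0:=j_*$ if $J=2+\omega$, and $j_0:=0$ otherwise. For $k\ge0$, define

$$N_k:=2^{k-j_0}\mu T/J,\qquad j_k:=\max(j_0-k,0).$$

Then $T2^{-j_k}\le N_kJ/\mu$, with equality if $j_k>0$. Moreover $m^2\le\mu\ell_0/J\le N_0\le T^2$. Let $k_*\le c\lambda$ be the first index with $N_{k_*}\ge nT$. Lemma 1 applies to each $N_k$ with $k\le k_*$, and its parameter $\Lambda$ is at most $c\lambda$. With $w_k:=\pi_{N_k}w$, decompose

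$$V_w=V_{w_0}+\sum_{k<k_*}\big(V_{w_{k+1}}-V_{w_k}\big)+\big(V_w-V_{w_{k_*}}\big).\tag{A.3}$$

**Step 1: cutting into intervals.** For any fixed set of at most $e^{c\lambda N_k}$ points $v\in W$, we claim that

$$E\max_v\big|U(V_v-V_v^{(j_k)})\big|\le c\sqrt\lambda\,K.\tag{A.4}$$

This is trivial if $j_k=0$. Otherwise $J=2+\omega$. By (A.2), $V_v^{(j)}-V_v^{(j+1)}$ is a sum over $I\in\mathcal P_j$ of functions of $(x^t)_{t\in I}$, each bounded by $J$. Lemma 2(a) bounds the left side of (A.4) by

$$\sum_{j<j_k}cJ\sqrt{n2^j\lambda N_k}\le c\sqrt{\lambda nT\mu J}\le c\sqrt\lambda\,K.$$

**Step 2: the first term of (A.3).** If $J=2+\omega$, combine (A.4) with Lemma 2(b) on $\mathcal P_{j_*}$. This gives

$$E\sup_w|U(V_{w_0})|\le c\sqrt\lambda\,K+c\lambda^{3/2}\sqrt{nT\ell_0}\le c\lambda^2K.$$

Otherwise $J=\sqrt{\tau T}$ and $N_0=\mu T/J$. Lemma 4 and the sub-Gaussian maximal inequality then give the bound $c\sqrt{n\tau T\lambda N_0}=c\sqrt{\lambda nT\mu J}\le c\sqrt\lambda K$.

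**Step 3: the last term.** The vector $u=w-w_{k_*}$ has $\|u\|\le2$ and $\|u\|_*\le2/\sqrt{nT}$. With $F_u(x):=\sum_t\Delta_u(x^t)$, we have

$$|U(V_w-V_{w_{k_*}})|\le U(F_u)+2nT\|u\|_*.$$

By Lemma 2(b) on $\mathcal P_{j_*}$, the expected supremum is at most $c\lambda^2K$.

**Step 4: the increments.** Fix $k<k_*$ and write $N:=N_k$, $\zeta:=K/N$ and $D_I:=D_I(w_k,w_{k+1})$. All maxima in this step range over the at most $e^{c\lambda N}$ pairs $(w_k,w_{k+1})$ that occur. For $j_k\le j\le j_*$, the intervals of $\mathcal P_j$ have length at most $2NJ/\mu$. Lemma 1, the triangle inequality and $J\ge1$ give

$$n\sum_{I\in\mathcal P_j}ED_I^2\le\frac{c\lambda nT\mu J}{N}\le c\lambda N\zeta^2.\tag{A.5}$$

By (A.4), it suffices to treat $\sum_{I\in\mathcal P_{j_k}}(V_{w_{k+1},I}-V_{w_k,I})$. As in chaining with truncation (Ossiander, 1987), clip each summand to $[-\zeta,\zeta]$. By Lemma 2(a) and (A.5), the clipped sum contributes at most $c\lambda N\zeta=c\lambda K$.

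The clipping error on $I$ is at most $(D_I-\zeta)_+\le D_I^2/\zeta$. By (A.5), the means of these errors, summed over intervals and sequences, total at most $c\lambda K$. It remains to bound the expected maximum of the empirical total $\Sigma_{j_k}$, where

$$\Sigma_j:=\sum_{i=1}^n\sum_{I\in\mathcal P_j}\big(D_I(X_i)-\zeta\big)_+.$$

For $a,b\ge0$,

$$(a+b-\zeta)_+\le(a-\zeta)_++(b-\zeta)_++\zeta\,\mathbf 1[\max(a,b)>\zeta/2].$$

Apply this at every bisection, using the subadditivity in (A.1). We obtain

$$\Sigma_{j_k}\le\Sigma_{j_*}+\zeta\sum_{j_k<j\le j_*}\#\big\{(i,I):\ I\in\mathcal P_j,\ D_I(X_i)>\zeta/2\big\}.$$

Each count has mean at most $c\lambda N$, by (A.5) and Markov's inequality. Lemma 2(a), applied to the indicators, shows that its expected maximum is also at most $c\lambda N$. Since $j_*\le c\lambda$, the counts contribute at most $c\lambda^2K$.

For $\Sigma_{j_*}$, let $u:=w_{k+1}-w_k$, so that $\|u\|\le2$ and $\|u\|_*\le4/\sqrt N$. By (A.1),

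$$(D_I-\zeta)_+\le f_{u,I}:=\Big(\sum_{t\in I}\Delta_u(x^t)-\zeta\Big)_+.$$

The Cauchy–Schwarz inequality gives

$$n\sum_{I\in\mathcal P_{j_*}}Ef_{u,I}\le\frac{2\ell_0\,nT\|u\|_*^2}{\zeta}\le\frac{32\,\ell_0nT}{K}\le c\lambda K.$$

By Lemma 2(b), $E\sup_u|U(\sum_If_{u,I})|\le c\lambda^2K$. Hence $E\max\Sigma_{j_*}\le c\lambda^2K$.

Each of the at most $c\lambda$ terms in (A.3) thus contributes at most $c\lambda^2K$. □

### A.3. The Refined Net

The following lemma is the main new ingredient. Its proof draws on three classical devices: bounding a packing by random sampling (Dudley, 1978), subtracting a coarse approximation to reduce sampling variance (Giles, 2008), and Lindeberg's replacement of one coordinate at a time.

**Lemma 1.** *Let $\delta$ be a chain prior, $S<\infty$, $N\ge m^2$ and $\Lambda:=\log(eNS)$. There is a map $\pi_N:W\to W$ with at most $e^{c\Lambda N}$ values such that the following hold for every $w\in W$. First, $\|w-\pi_Nw\|_*\le2/\sqrt N$. Second, for every family of disjoint intervals of length at most $\ell$,*

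$$\sum_IE\,D_I(w,\pi_Nw)^2\le c\Lambda T\Big(\frac\mu N+\frac{\ell\mu^2}{N^2}\Big).$$

*Proof.* By Lemma 3, $W$ splits into at most $e^{c\Lambda N}$ cells, each within $\|\cdot\|_*$-distance $N^{-1/2}$ of a center $v\in W$. Fix one cell, which we subdivide further.

**Step 1: single-position statistics.** Let

$$\mathcal A:=\{a\in[-2,0]^m:\ \max_ya_y=0\},\qquad p_a(h):=\max_y(a_y+h_y).$$

On $[-1,1]^m$ we have $|p_a|\le1$. Also, $p_a(h)$ is 1-Lipschitz in each of $a$ and $h$ for the sup norm. A *test* is a pair $\xi=(a,r)$, where $a\in\mathcal A$ and either $r\equiv1$ or $r=p_{a'}\circ h_v$ for some $a'\in\mathcal A$. Define

$$f_{w,\xi}(o):=\big(p_a(h_w(o))-p_a(h_v(o))\big)\,r(o),$$

so that $|f_{w,\xi}|\le\Delta_{w-v}$. Let $\rho_t\le S$ be the density of $X^t$ given $X^{-t}$ with respect to $Q$. Put

$$\Gamma_w(t,\xi):=\int f_{w,\xi}\,\rho_t\,dQ,\qquad [\Gamma]:=\Big(\frac1T\sum_tE\sup_\xi\Gamma(t,\xi)^2\Big)^{1/2}.$$

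The expectation is over $X^{-t}$, and $[\cdot]$ is a seminorm.

**Step 2: covering the statistics.** Let $k:=\lceil N/m\rceil$ and $\eta:=1/(NS)$. Draw $o_1,\dots,o_k$ independently from $Q$, and set

$$\hat\Gamma_w(t,\xi):=\frac1k\sum_{j=1}^kf_{w,\xi}(o_j)\rho_t(o_j).$$

Rounding $a$ and $a'$ to an $\eta$-net of $\mathcal A$ changes $f_{w,\xi}\rho_t$ by at most $4/N$ and leaves $e^{cm\Lambda}$ tests. For fixed $t$ and $X^{-t}$, symmetrization and the sub-Gaussian maximal inequality therefore give

$$E_o\sup_\xi\big(\hat\Gamma_w-\Gamma_w\big)(t,\xi)^2\le\frac{cm\Lambda}{k}\int\Delta_{w-v}^2\,\rho_t^2\,dQ+\frac c{N^2}.$$

Use $\rho_t^2\le S\rho_t$ and average over $t$ and $X^{-t}$. Since $\|w-v\|_*^2\le1/N$, we get $E_o[\hat\Gamma_w-\Gamma_w]^2\le\kappa^2/2$, where

$$\kappa:=c_1\,m\sqrt{\Lambda S}/N$$

and $c_1\ge1$ is universal. So each $w$ in the cell satisfies $[\hat\Gamma_w-\Gamma_w]\le\kappa$ with probability at least $1/2$.

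Consider finitely many points of the cell whose statistics $\Gamma_w$ are pairwise more than $3\kappa$ apart. Some choice of $o_1,\dots,o_k$ has error at most $\kappa$ for at least half of them. If $\max_j\|h_w(o_j)-h_{w'}(o_j)\|_\infty\le\eta$, then $[\hat\Gamma_w-\hat\Gamma_{w'}]\le\eta S\le\kappa$. For the points of this half, the vectors $(h_w(o_j))_j\in[-1,1]^{km}$ must therefore lie in distinct grid cubes of side $\eta$. So there are at most $2\lceil2/\eta\rceil^{km}\le e^{c\Lambda N}$ points.

Split the cell by assigning each point to a nearest element of a maximal such family. Split it again according to a grid of side $\eta$ for $g_w\in[-1,1]^{m\times m}$. As $m^2\le N$, this gives $e^{c\Lambda N}$ parts in total. Let $w':=\pi_Nw$ be a fixed element of the part containing $w$. Then

$$\|w-w'\|_*\le2/\sqrt N,\qquad[\Gamma_w-\Gamma_{w'}]\le6\kappa,\qquad\|g_w-g_{w'}\|_\infty\le\eta.\tag{A.6}$$

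**Step 3: replacing one position at a time.** Fix $I=\{t_1,\dots,t_2\}$ and boundary states $y,y'$. Regard $M_{w',I}(y,y')$ as a function $F$ of the emission vectors $(h^t)_{t\in I}$. Put $H^t:=h_w(X^t)$, $H'^t:=h_{w'}(X^t)$ and

$$Y_t:=F(H^{\le t},H'^{>t})-F(H').$$

Then $Y_{t_1-1}=0$. By (A.6), $Y_{t_2}$ is within $|I|\eta$ of $(M_{w,I}-M_{w',I})(y,y')$.

As a function of a single argument $h^t\in[-1,1]^m$, $F$ has the form $b+p_a(h^t)$ with $a\in\mathcal A$. To see this, maximize over all other states for each value of $z^t$, and subtract the largest result. Entries below $-2$, including those of excluded states, may be raised to $-2$ without changing the maximum.

There are thus $a,a'\in\mathcal A$ and $b\in\mathbb R$, depending only on $X^{-t}$, such that

$$Y_{t-1}=b+p_a(H'^t)-p_{a'}(H'^t),\qquad G_t:=Y_t-Y_{t-1}=p_a(H^t)-p_a(H'^t).$$

Let $\tilde Y:=b+p_a(h_v(X^t))-p_{a'}(h_v(X^t))$. We have

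$$|Y_{t-1}-\tilde Y|\le2\Delta_{w'-v}(X^t),\qquad|G_t|\le\Delta_{w-w'}(X^t),\qquad|b|\le|Y_{t-1}|+2.$$

Given $X^{-t}$, the product $\tilde YG_t$ is a combination of three functions $f_{w,\xi}-f_{w',\xi}$ of $X^t$, with coefficients $b$, $1$ and $-1$. Consequently,

$$\big|E[\tilde YG_t\mid X^{-t}]\big|\le(|b|+2)\sup_\xi|\Gamma_w-\Gamma_{w'}|(t,\xi).$$

Let $\kappa_t$ be the $L^2$ norm of this supremum, and put

$$\beta_t:=E\big[\big(\Delta_{w-w'}^2+4\Delta_{w-w'}\Delta_{w'-v}\big)(X^t)\big].$$

Expanding $Y_t^2=(Y_{t-1}+G_t)^2$ and using Cauchy–Schwarz gives

$$EY_t^2-EY_{t-1}^2\le2\big(\|Y_{t-1}\|_2+4\big)\kappa_t+\beta_t.$$

So $Y^*:=\max_t\|Y_t\|_2$ satisfies $(Y^*)^2\le2Y^*\sum_{t\in I}\kappa_t+\sum_{t\in I}(8\kappa_t+\beta_t)$. It follows that

$$EY_{t_2}^2\le4|I|\sum_{t\in I}\kappa_t^2+2\sum_{t\in I}(8\kappa_t+\beta_t).$$

By (A.6), $\sum_t\kappa_t^2\le36T\kappa^2$, $\sum_t\kappa_t\le6T\kappa$ and $\sum_t\beta_t\le12T/N$. Summing over the intervals and the $m^2$ boundary pairs gives

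$$\sum_IED_I(w,w')^2\le cm^2T\big(\ell\kappa^2+\kappa+1/N+\ell\eta^2\big).$$

Substituting the values of $\kappa$ and $\eta$ proves the lemma. □

### A.4. Standard Tools

The remaining lemmas are variants of known results. Lemma 2 uses the blocking method of Yu (1994). Its part (b) is a covering bound of the kind used by Lei et al. (2019) and Mustafa et al. (2021).

**Lemma 2.** *Let $\mathcal P$ partition $\{1,\dots,T\}$ into intervals of length at most $\ell$. Assume that $|\mathcal P|=1$ or that all lengths are at least $3\lambda\tau$. Functions indexed by $I$ depend only on $(x^t)_{t\in I}$.*

*(a) Consider at most $e^H$ families $(f_I)_{I\in\mathcal P}$, where $H\ge1$, each with $|f_I|\le b$ and $n\sum_IEf_I^2\le v$. Then*

$$E\max\Big|U\Big(\sum_If_I\Big)\Big|\le c\min\Big\{b\sqrt{n|\mathcal P|H},\ \sqrt{vH}+bH\Big\}.$$

*(b) If $f_{0,I}$ is constant and $|f_{u,I}-f_{u',I}|\le\sum_{t\in I}\Delta_{u-u'}(x^t)$, then*

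$$E\sup_{\|u\|\le2}\Big|U\Big(\sum_If_{u,I}\Big)\Big|\le c\lambda^{3/2}\sqrt{nT\ell}.$$

*Proof.* Treat odd and even intervals separately. By Definition 2, the joint law of the blocks of one parity, over all $n$ sequences, is within total variation distance $nT2^{-\lfloor3\lambda\rfloor}\le1/(nT)$ of the product of its marginals. The suprema are bounded by $2bnT$ in (a) and by $8nT$ in (b). We may therefore take the blocks independent, at additive costs $2b$ and $8$. Part (a) now follows from the inequalities of Hoeffding and Bernstein.

For (b), subtract $f_{0,I}$, symmetrize over the blocks, and condition on the data. Let $\nu$ be the empirical measure of the observations in these blocks, and let $\|\cdot\|_\nu$ be as in Lemma 3. The increments of the Rademacher process are sub-Gaussian with scale $\sqrt{\ell nT}\,\|u-u'\|_\nu$, and they are bounded by $nT\|u-u'\|_\nu$. Dudley's entropy bound, truncated at $s_0=(nT)^{-1/2}$, and Lemma 3 give

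$$c\,nTs_0+c\sqrt{\ell nT\log(2m)}\int_{s_0}^4\frac{ds}{s}\le c\lambda^{3/2}\sqrt{nT\ell}.\qquad\square$$

**Lemma 3.** *For a probability measure $\nu$ on $\mathcal O$, let $\|u\|_\nu^2:=\int\Delta_u^2\,d\nu$. Then $W$ contains an $s$-net for $\|\cdot\|_\nu$ of size at most $\exp(c\log(2m)/s^2)$.*

*Proof.* Let $G$ be a standard Gaussian vector in finite dimension. The dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986) states that, for any seminorm, the Euclidean unit ball contains an $s$-net of size at most $\exp(c(E\|G\|)^2/s^2)$. Here $E\|G\|_\nu^2\le c\log(2m)$, because $\Delta_G(o)$ is a sum of two maxima of at most $m^2$ absolute Gaussians of variance at most 1.

In infinite dimension, let $\Pi_d$ project onto the first $d$ basis vectors. Dominated convergence gives $\sup_{w\in W}\|w-\Pi_dw\|_\nu\to0$, which reduces the claim to finite dimension. □

The last lemma is a concentration inequality in the style of Kontorovich & Ramanan (2008).

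**Lemma 4.** *Suppose that $f(X_1,\dots,X_n)$ changes by at most $\gamma$ when one of the $nT$ observations is changed. Then $Ee^{s(f-Ef)}\le\exp(25s^2\gamma^2n\tau T)$ for all $s\in\mathbb R$.*

*Proof.* By revealing the independent sequences in turn, it suffices to treat $n=1$. Reveal consecutive blocks of length $\tau$, the last possibly shorter. Let $\mathcal F_b$ be generated by the first $b$ blocks.

Fix $b$. Let $f_j$ be $f$ with blocks $b,\dots,b+j-1$ overwritten by a fixed symbol. Then $f=f_\infty+\sum_{j\ge0}(f_j-f_{j+1})$, where $f_\infty$ is $\mathcal F_{b-1}$-measurable and $|f_j-f_{j+1}|\le\gamma\tau$.

For $j\ge1$, the difference $f_j-f_{j+1}$ depends only on blocks before $b$ and blocks from $b+j$ on. By Definition 2, its conditional expectation given $\mathcal F_b$ is within $2\gamma\tau\,2^{-(j-1)}$ of an $\mathcal F_{b-1}$-measurable variable. Hence $E[f\mid\mathcal F_b]$ lies in an $\mathcal F_{b-1}$-measurable interval of length $10\gamma\tau$. Apply Hoeffding's lemma to each of the at most $2T/\tau$ martingale increments. □

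## B. Proofs of Results in Section 4

*Proof of Theorem 2.* We follow the methods of Le Cam and Assouad (see Tsybakov, 2009). Consider $nb$ independent signs with mean $\alpha\sigma$, where $\sigma$ is a uniform sign and $\alpha:=1/(4\sqrt{nb})$. The two possible laws have Kullback–Leibler divergence at most $3nb\alpha^2=3/16$. By Pinsker's inequality, every guess of $\sigma$ is wrong with probability at least $1/4$.

In both constructions, $\mathcal Y=\{\pm1\}$ and $\chi=0$. Sequences are padded to length $T$ with a symbol $\circ$ for which $\psi(\circ,y)=0$. The prior equals $-T$ minus non-negative charges. Thus $V_w\le0$ and $\mathcal L(w)=1-EV_w$.

The alphabet will have at most $S$ symbols. All randomness will come from independent signs, each occupying at most $\tau$ consecutive positions. Each source is therefore a $(\tau,S)$-source, with $Q$ uniform. We use the convention $\operatorname{sign}(0)=1$.

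**(a)** Let $b:=\lfloor T/\tau\rfloor$. A sequence consists of $b$ independent signs of mean $\alpha\sigma$, each repeated $\tau$ times. Take $\mathcal H=\mathbb R$, $\psi(\pm,y)=\pm1$ and $\delta\equiv-T$. Then $EV_w=-T+\tau b\alpha\sigma w$.

The excess risk is at least $\tau b\alpha$ whenever $\operatorname{sign}(w)\ne\sigma$. Its expectation, averaged over $\sigma$, is at least $\tau b\alpha/4\ge c\sqrt{\tau T/n}$.

**(b)** Let $k:=\lfloor\sqrt{S-3}\rfloor\ge\sqrt S/4$ and $d:=k^2$. Take $\mathcal O=\{+,-,\circ,1,\dots,d\}$ and $\mathcal H=\mathbb R^{d+1}$, with

$$\psi(\pm,y)=\pm y\,e_0,\qquad\psi(j,y)=y\,e_j.$$

A *word of type $j$* is a sign $\xi$ repeated $r$ times, followed by the symbol $j$ repeated $rk$ times. A word is either *free* or *locked*. The prior charges $2r$ for each change of state inside a locked word, and nothing elsewhere. So $\omega=2r$, and the words are maximized separately.

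Write $p:=|w_0|$, $q_j:=k|w_j|$, $\bar q:=\frac1d\sum_jq_j$ and $s_j:=\operatorname{sign}(w_0w_j)$. The constraint $\|w\|\le1$ reads $p^2+\frac1d\sum_jq_j^2\le1$.

A free word scores $r(p+q_j)$. On a locked word, a path that changes state scores at most $r(p+q_j)-2r\le r(q_j-p)$. A constant path is therefore optimal, and the word scores

$$r|\xi w_0+kw_j|=r\big(\max(p,q_j)+\xi s_j\min(p,q_j)\big).$$

Let $b:=\lfloor T/(201\,r(k+1)d)\rfloor$. The hypothesis gives $b\ge1$, and hence $b\ge T/(804\,rk^3)$. For each $j$, place $b$ locked words and $200b$ free words of type $j$ at fixed positions. Free words have sign $+$. Given $\sigma\in\{\pm1\}^d$, the locked words of type $j$ have independent signs of mean $\alpha\sigma_j$. Then $EV_w=-T+rbd\,\Phi(w)$, where

$$\Phi(w):=200(p+\bar q)+\frac1d\sum_j\big(\max(p,q_j)+\alpha\sigma_js_j\min(p,q_j)\big).$$

The last average lies in $[0,\sqrt2]$. Let $e(w)$ be the fraction of indices $j$ with $s_j\ne\sigma_j$. We claim that

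$$\max_{\|v\|\le1}\Phi(v)-\Phi(w)\ge\frac\alpha2\Big(e(w)-\frac18\Big).\tag{B.1}$$

Suppose first that at most $d/8$ indices have $\min(p,q_j)<1/4$. Flip $w_j$ whenever $s_j\ne\sigma_j$. Each flip raises $\Phi$ by $2\alpha\min(p,q_j)/d$, which proves (B.1) in this case.

Otherwise,

$$2-\sqrt2\,(p+\bar q)\ \ge\ \frac1d\sum_j\Big[\big(p-\tfrac1{\sqrt2}\big)^2+\big(q_j-\tfrac1{\sqrt2}\big)^2\Big]\ \ge\ \frac18\Big(\frac1{\sqrt2}-\frac14\Big)^2.$$

Hence $p+\bar q\le\sqrt2-0.018$ and $\Phi(w)\le200\sqrt2-2$. A point with $p=q_1=\dots=q_d=1/\sqrt2$ has $\Phi\ge200\sqrt2$, so (B.1) holds again.

Now let $\sigma$ be uniform. Given its other coordinates, the sample depends on $\sigma_j$ only through $nb$ signs. Every estimator $\tilde w$ therefore has $E\,e(\tilde w)\ge1/4$. By (B.1), its average excess risk is at least

$$\frac{rbd\,\alpha}{16}=\frac{rk^2}{64}\sqrt{\frac bn}\ \ge\ c\sqrt{\frac{rkT}{n}}\ \ge\ c\sqrt{\frac{r\sqrt S\,T}{n}}.$$

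Some $\sigma$ attains at least this average. □
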